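# The Least Acquisition Cost of a Linear Classifier on Low-Rank Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Active feature acquisition with supervised matrix completion trains a classifier from known labels and a low-rank feature matrix whose entries must be bought. We ask how many entries are really needed. For linearly separable data with $n$ instances, $d$ features and rank $r\ge2$, we show that
$$rn+\Big(1+\binom r2\Big)d$$
queries suffice to find a consistent linear classifier, with no assumption on coherence or margin. Both coefficients are exactly optimal for deterministic learners: neither can be lowered, however much the other is raised. Randomization changes the optimal coefficient of $d$ to $(1/4+o(1))r^2$, so it saves asymptotically a factor of two. The quadratic term is the price of asking for a single hyperplane, since a consistent majority vote of hyperplanes can be found with $rn+3rd$ expected queries. We also treat unequal feature costs, sequentially arriving instances, and data with a margin.

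## 1 Introduction

In many learning tasks the labels are already on file while the features are expensive. A biobank may know the diagnosis of every donor and still have to pay for each assay on each stored sample. When the features are strongly correlated, the matrix of their values has low rank, and one hopes to buy only a small part of it.

Huang et al. [8] proposed to complete this matrix under the supervision of the labels while actively querying its entries. Their goal is a good classifier at the least acquisition cost. Their theorem bounds the reconstruction error from random observations in terms of coherence, and it leaves the least cost itself undetermined.

Two answers suggest themselves. Without incoherence, even a rank-one matrix can hide a single nonzero entry, so one might expect a cost of order $nd$. On the other hand, a rank-$r$ matrix has about $r(n+d)$ degrees of freedom, and this many entries are known to suffice for solving a linear system [15, 17].

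In this paper, we show that neither answer is right for linear classification. Labels remove the need for incoherence, because they identify a few instances of which at least one has been completed wrongly. When $k$ features have been acquired, $k$ such suspects are enough. Our main result is that this search cannot be shared between rounds. An adversary can force the learner to examine $k$ new suspects for every $k<r$, even though all instances are available from the start and any entry may be queried. This determines the optimal bound of the form $\alpha n+\beta d$ exactly.

Section 2 discusses earlier work. Section 3 gives the algorithm and the matching lower bounds. Section 4 studies three variants of the problem, and Section 5 concludes.

## 2 Related Work

Active feature acquisition usually ranks the missing values by an estimated utility [13] or, in [8], by the variation of their imputed values. These methods come without bounds on the number of queries. Learning from a few attributes per example has guarantees in terms of norms and accuracy [2], but these do not exploit low rank.

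Matrix completion aims at the whole matrix and therefore needs further assumptions. The optimal rates for random sampling depend on coherence [7]. The adaptive algorithm of Krishnamurthy and Singh [9] uses $O(rd+nr\mu\log^2r)$ entries and still needs one side to have coherence $\mu$. Ramazanli [16] handles unequal feature costs by examining columns from the cheapest upward, an idea that we borrow. The number of rows read there depends on a sparsity parameter and can be as large as $n$.

Some algorithms solve an optimization problem without recovering its matrix. The sublinear perceptron [3] reads $\tilde O((n+d)/\gamma^2)$ entries at margin $\gamma$. Maiti et al. [12] find the equilibria of an $n\times n$ zero-sum game with support size $k$ from $\tilde O(nk^5)$ entries. The work closest to ours is the linear system solver of Mulders and Storjohann [15], developed further by Storjohann and Yang [17]. It examines at most $r+1$ rows and $r$ columns, and so covers real-valued labels $y=Xw$.

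Our algorithm follows the pivoting scheme of that solver. We replace its violated equation by a certificate of infeasibility, as is customary in column generation [11]. The main novelty lies in the lower bounds, which show that passing from equations to inequalities costs a factor of order $r$ and give the exact constant. We know of no earlier result of this kind for entry queries. A similar contrast between linear and quadratic dependence on the dimension appears among the communication upper bounds of [1], where no quadratic lower bound is proved.

## 3 The Proposed Approach

Let $X\in\mathbb R^{n\times d}$ be the unknown feature matrix and $y\in\{\pm1\}^n$ the known labels. Put $A=\operatorname{diag}(y)X$ and denote its rows by $a_i$. Querying an entry of $X$ is the same as querying one of $A$.

A *separator* of a matrix $P$ is a vector $w$ such that every coordinate of $Pw$ is positive. We call $A$ *admissible* if it has rank at most $r$ and has a separator. A learner knows $n$, $d$ and $r$, queries entries adaptively, and must output a separator of every admissible $A$. A randomized learner must succeed with probability at least $2/3$ on each admissible $A$. An intercept can be included as a constant feature, which raises the rank by at most one. Throughout,
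$$k^+=\max\{k,1\},\qquad B_r=\sum_{k=0}^{r-1}k^+=1+\binom r2 .$$

The labels have to guide the queries. Let the first column of $X$ be all ones, and put a single entry $\pm1$, of random position and sign, in the other columns. Give its row the only negative label. These data are separable and have rank two, and a learner that misses the entry succeeds with probability at most $1/2$. Hence a learner whose queries ignore $y$ needs at least $n(d-1)/3$ of them.

### 3.1 Supervised matrix completion

We maintain a set $I$ of fully observed rows and a set $J$ of fully observed columns, such that $|I|=|J|=k$ and $A_{IJ}$ is invertible. The current completion is the skeleton [5]
$$\widehat A=A_{:J}A_{IJ}^{-1}A_{I:},$$
with $\widehat A=0$ when $k=0$. It agrees with $A$ on the rows $I$ and on the columns $J$. We say that row $i$ is *explained* if $\hat a_i=a_i$.

If $A_{ij}\ne\widehat A_{ij}$, we may *pivot*, that is, observe row $i$ and column $j$ and add them to $I$ and $J$. The enlarged submatrix is invertible, because its Schur complement is $A_{ij}-\widehat A_{ij}$. Thus at most $r$ pivots can occur. The labels test the completion through the following fact.

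**Lemma 1.** *There is $u\in\mathbb R^J$ with $A_{iJ}u>0$ for every explained row $i$.*

*Proof.* Let $w$ be a separator of $A$ and put $u=A_{IJ}^{-1}A_{I:}w$. Then $A_{iJ}u=\langle\hat a_i,w\rangle$, which is positive when $\hat a_i=a_i$. ∎

### 3.2 Active feature acquisition

#### 3.2.1 Witness-based selection

If $A_{:J}$ has a separator, we are done, however wrong the completion may be. Otherwise a few rows account for the failure.

**Lemma 2.** *If $A_{:J}$ has no separator, there is a set $S$ of at most $k^+$ rows such that $A_{S\cup I,J}$ has no separator. Such a set, called a witness, contains an unexplained row.*

*Proof.* For $k=0$ any row will do. Let $k\ge1$ and $b_i=A_{iJ}$. By Gordan's theorem, $0$ lies in the convex hull of the $b_i$. A minimal set $S_0$ with this property is affinely independent and has positive coefficients, so $|S_0|\le k+1$. If $|S_0|\le k$, take $S=S_0$.

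Otherwise $0$ is interior to a full-dimensional simplex, so the vectors $b_i$, $i\in S_0$, generate $\mathbb R^k$ as a cone. Fix $i_0\in I$. By Carathéodory's theorem for cones, $-b_{i_0}$ is a nonnegative combination of at most $k$ of these vectors, and we let $S$ be their indices.

The last assertion follows from Lemma 1, since the rows in $I$ are explained. ∎

> **Algorithm 1**
>
> 1. Set $I=J=\emptyset$.
> 2. While $A_{:J}$ has no separator:
>    - compute a witness $S$;
>    - query the entries of the rows in $S$ until one differs from $\widehat A$, say in row $i$;
>    - query the rest of row $i$, choose $j$ with $A_{ij}\ne\widehat A_{ij}$, and pivot at $(i,j)$.
> 3. Return a separator of $A_{:J}$, padded with zeros.

Round $k$ reads at most $k^+$ rows and one column, and $k\le r-1$. The total is therefore at most $rn+B_rd$. The algorithm needs only linear algebra and linear programming, and it does not use the value of $r$. Its output depends on at most $r$ features.

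The algorithm becomes cheaper if the entries of the witness are scanned in uniformly random order. Let $U_0,\dots,U_{r-1}$ be independent and uniform on $[0,1]$, and put $Z=\sum_kk^+U_k$. This variable has mean $B_r/2$ and variance at most $r^3/12$, so
$$\Pr\big(|Z-B_r/2|\ge r^{3/2}\big)\le 1/12. \tag{1}$$
Given the past, the scan in round $k$ has length stochastically at most $1+k^+dU_k$. Finishing the pivot row costs at most $d-1$ more. With probability at least $11/12$, the total is thus at most
$$rn+\big(B_r/2+r^{3/2}+r\big)d. \tag{2}$$

#### 3.2.2 Cost-aware selection

Suppose that each value of feature $j$ costs $C_j$, with $0\le C_1\le\dots\le C_d$. Let $J^*$ be the set of columns that are not spanned by the preceding ones. By the greedy algorithm for matroids, $J^*$ is a column basis of minimum cost.

In Algorithm 1, always take the smallest $j$ with $A_{ij}\neq\widehat A_{ij}$. The vector $a_i-\hat a_i$ is a combination of rows of $A$ whose first nonzero coordinate is $j$. Hence column $j$ is not spanned by the preceding columns, and $j\in J^*$. The total cost is at most
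$$n\sum_{j\in J^*}C_j+B_r\sum_{j=1}^dC_j .$$

### 3.3 Theoretical analysis

**Definition 1.** A pair $(\alpha,\beta)$ is *achievable* for rank $r$ if, for all $n$ and $d$, some learner solves the problem with at most $\alpha n+\beta d$ queries.

**Theorem 1.** *Let $r\ge2$.*

1. *A pair $(\alpha,\beta)$ is achievable by deterministic learners if and only if $\alpha\ge r$ and $\beta\ge B_r$.*
2. *The pair $(r,\;B_r/2+2r^{3/2})$ is achievable by randomized learners. Every pair achievable by them has $\alpha\ge(r-1)/3$ and $\beta\ge B_r/2-2r^{3/2}$.*

On wide matrices, a deterministic learner may thus have to buy about $r/2$ times as many entries as the matrix has degrees of freedom. The lower bounds hold for every label vector and for unlimited computation. They come from three lemmas.

**Lemma 3.** *For every $\varepsilon\in(0,1/4)$ there is $n=(r/\varepsilon)^{O(r)}$ such that, for all $d\ge2r$, every deterministic learner needs at least $B_r(d-r)-(B_r+r)\varepsilon d$ queries.*

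**Lemma 4.** *Let $\theta=1/(8r^4)$, $n=\theta^{-r}$ and $d>r$. Every randomized learner needs at least $\frac{d-r}{1+r\theta}\,(B_r/2-r^{3/2})$ queries.*

For later use, the third lemma allows a more general output. A *vote* is a finite list of vectors. It is *correct* if every row of $A$ has positive inner product with more than half of them.

**Lemma 5.** *Let $n>d=r\ge2$. Every deterministic learner needs at least $r(n-r)$ queries. Every randomized learner needs at least $(r-1)(n-r+1)/3$, even if it may output a correct vote.*

*Proof of Theorem 1.* The upper bounds were shown in Section 3.2, where the randomized algorithm is stopped once it would exceed (2). The bounds on $\alpha$ follow from Lemma 5 as $n\to\infty$. In Lemma 3, letting $d\to\infty$ and then $\varepsilon\to0$ gives $\beta\ge B_r$. In Lemma 4, letting $d\to\infty$ gives $\beta\ge(B_r/2-r^{3/2})/(1+r\theta)$, which implies the stated bound because $r\theta B_r\le1$. ∎

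### 3.4 Proofs of the lemmas

We build the hard matrices one column at a time. Each column removes the current obstruction to separability and creates a larger one. The rows of the new obstruction agree with many harmless rows in all earlier columns, so the learner cannot single them out in advance.

**Definition 2.** A *configuration of order $k\ge1$* consists of a matrix with $k$ columns, disjoint nonempty sets of rows $G_1,\dots,G_k,H_1,\dots,H_k$, and a basis $g_1,\dots,g_k$ of $\mathbb R^k$, such that:

- $e_k=\sum_i\lambda_ig_i$ with all $\lambda_i>0$;
- the rows in $G_i$ equal $g_i$, and the rows in $H_i$ equal
$$h_i=g_i-\frac{2}{(2k-1)\lambda_i}\,e_k;$$
- every other row is a nonzero vector in the cone generated by the $g_i$.

The configuration of order $0$ has no columns, and all its rows lie in $H_1$. We write $H=\bigcup_iH_i$.

An example of order two is $g_1=(1,0)$, $g_2=(-1,1)$, $h_1=(1,-\frac23)$, $h_2=(-1,\frac13)$. These rows have no separator, but they have one if either $h_1$ or $h_2$ is removed.

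For $p\in\{1,\dots,k^+\}$, the *$p$-extension* appends a column equal to $1$ on $H_p$ and $0$ elsewhere. Its *parent sets* are $H_1,\dots,H_k$ and $G_p$, or just $H_1$ if $k=0$. There are $k+1$ of them, and the extended rows are constant on each.

**Lemma 6.** *Let $g'_1,\dots,g'_{k+1}$ be the rows of the $p$-extension on its parent sets. They form a basis of $\mathbb R^{k+1}$, the vector $e_{k+1}$ is a combination of them with all coefficients positive, and every row is a nonzero vector in their cone. Consequently:*

*(a) the $p$-extension has a separator, and all its separators have positive last coordinate;*

*(b) given a nonempty proper subset $H'_l$ of each parent set, changing only the last entries of the rows in these subsets yields a configuration of order $k+1$, in which $G'_l$ is the rest of the parent set.*

*Proof.* For $k=0$ all rows equal $(1)$, and the first assertion is clear. For $k\ge1$, the definition of $h_i$ gives
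$$\lambda_pg_p+\sum_{i\ne p}\lambda_ih_i=\frac{e_k}{2k-1},\qquad \sum_i\lambda_ih_i=-\frac{e_k}{2k-1}. \tag{3}$$
By the first identity, the cone generated by $g_p$ and the $h_i$, $i\ne p$, contains $e_k$, and therefore contains every $g_i$. In particular, these $k$ vectors are a basis of $\mathbb R^k$. The vectors $g'_l$ are $(g_p,0)$, $(h_p,1)$ and $(h_i,0)$ for $i\ne p$. So they form a basis of $\mathbb R^{k+1}$, and every row is a nonzero vector in their cone. Adding the two identities in (3) gives
$$\lambda_p(g_p,0)+\lambda_p(h_p,1)+2\sum_{i\ne p}\lambda_i(h_i,0)=\lambda_pe_{k+1}.$$

For (a), the solution of $\langle g'_l,w\rangle=1$ for all $l$ is a separator. Every separator is positive on $e_{k+1}$, which is a positive combination of rows. For (b), the vectors $h'_l$ required by Definition 2 differ from $g'_l$ only in the last coordinate. ∎

Note that the column created in (b) vanishes outside $H_p\cup H'$, where $H'=\bigcup_lH'_l$. Below, the columns of a configuration are placed among the $d$ columns of $A$. Columns not yet used are called *free*, and those never used are zero.

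*Proof of Lemma 3.* We may assume that the learner makes at most $B_rd$ queries on every admissible matrix. Put
$$L=B_r/\varepsilon,\qquad N_{r-1}=1,\qquad N_k=\lceil L+rLN_{k+1}\rceil,\qquad n=N_0 .$$
The adversary plays phases $k=0,\dots,r-1$. At the start of phase $k$ it maintains the following invariant, which is trivial for $k=0$.

> The $k$ columns fixed so far form a configuration whose sets $G_i,H_i$ have at least $N_k$ rows each, and they agree with all answers given. Every query in a free column has been answered $0$. At most $\varepsilon d$ queries have been made in the rows of $H$.

Call a free column *open* if it has received at most $L$ queries and, for some $p$, none in the rows of $H_p$. At most $\varepsilon d$ columns can receive more than $L$ queries. So at least $d-k-2\varepsilon d>0$ columns are open when the phase starts. The adversary answers truthfully in the fixed columns and answers $0$ in the free ones. The phase ends when the next query would leave no open column.

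*The learner cannot stop during the phase.* If it did, we could place the new column of a suitable $p$-extension in an open column, with either sign. Both resulting matrices are admissible and agree with all answers. By Lemma 6(a) they have no common separator, so the output is wrong on one of them. This also shows that the answers always agree with an admissible matrix, so the bound $B_rd$ applies throughout.

*The phase is expensive.* When it ends, exactly one column $c$ is open. Of the at least $d-r$ other free columns, all but $\varepsilon d$ contain a query in each of the $k^+$ disjoint sets $H_i$. At most $\varepsilon d$ of these queries preceded the phase. The number of queries in the phase is therefore at least
$$k^+(d-r-\varepsilon d)-\varepsilon d. \tag{4}$$

*The invariant can be restored.* Choose $p$ such that column $c$ has no query in $H_p$. If $k=r-1$, place the new column of the $p$-extension at $c$, which completes an admissible matrix.

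Otherwise, each parent set has at least $N_k-L\ge rLN_{k+1}$ rows that have not been queried in column $c$. Let $H'_l$ consist of the $N_{k+1}$ of these with the fewest queries overall. Each $H'_l$ has received at most $B_rd/(rL)=\varepsilon d/r$ queries, and there are at most $r$ such sets. At least $N_{k+1}$ rows remain in each parent set. Fix column $c$ by Lemma 6(b). It vanishes outside $H_p\cup H'$, so it agrees with the earlier answers. The pending query is answered in the next phase.

Summing (4) over $k$ proves the lemma. ∎

*Proof of Lemma 4.* Generate $A$ in steps $k=0,\dots,r-1$, starting from the configuration of order $0$. In step $k$, choose $p$ uniformly from $\{1,\dots,k^+\}$ and a position $c_k$ uniformly among the free columns.

- If $k<r-1$, let each $H'_l$ be a uniformly random subset containing a fraction $\theta$ of its parent set, and fill column $c_k$ by Lemma 6(b). This is possible because at order $k$ all sets $G_i,H_i$ have sizes divisible by $\theta^{k-r}$.
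- If $k=r-1$, fill column $c_k$ with the new column of the $p$-extension times a uniform sign $\sigma$.

The matrix $A$ is admissible, and each of its separators satisfies $\sigma w_{c_{r-1}}>0$.

Let $\mathcal F_k$ record the choices made before step $k$. Let $H^{(k)}$ be the set $H$ at order $k$, with $H^{(r)}=\emptyset$. Given $\mathcal F_k$, a fixed row lies in the set $H_p$ chosen at step $k$ with probability at most $1/k^+$. For each $l>k$, it lies in $H^{(l)}$ with probability at most $\theta$. Column $c_l$ vanishes outside $H^{(l)}\cup H^{(l+1)}$, and positions are chosen independently of rows. So every entry $(i,j)$ satisfies
$$\Pr(j=c_k,\ A_{ij}\ne0\mid\mathcal F_k)\le\frac{1/k^++\theta}{d-r}\le\frac1{k^+D},\qquad D=\frac{d-r}{1+r\theta}, \tag{5}$$
$$\Pr(j=c_l,\ A_{ij}\ne0\mid\mathcal F_k)\le\frac{2\theta}{d-r}\qquad(l>k). \tag{6}$$

It suffices to show that a deterministic decision tree of depth $q\le D(B_r/2-r^{3/2})$ succeeds with probability less than $2/3$. We define the tree arbitrarily on impossible answer sequences, keeping its depth.

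Consider an *idealized run* with phases $0,\dots,r-1$. In phase $k$, queries are answered as if the columns $c_l$, $l>k$, were zero. The phase ends when a nonzero entry of column $c_k$ is returned. After the last phase, answers are truthful. The history before phase $k$ is determined by $\mathcal F_k$, and so are the answers in phase $k$ before its end. Hence, given $\mathcal F_k$, the queries of phase $k$ are an initial segment of a fixed list of at most $q$ entries.

Let $Q_k$ be the length of phase $k$, with $Q_k=\infty$ if the phase is never completed. By (5),
$$\Pr(Q_k\le s\mid\mathcal F_k)\le \frac{s}{k^+D}\qquad\text{for all }s\ge0 .$$
The variables $Q_0,\dots,Q_{k-1}$ are determined by $\mathcal F_k$, so $\sum_kQ_k$ stochastically dominates $DZ$. By (1), all phases are completed with probability at most $1/12$. If they are not all completed, reversing $\sigma$ does not change the run. The idealized output is therefore correct with probability at most $1/12+1/2$.

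The real run differs from the idealized one only if, for some $k<l$, an entry on the list of phase $k$ is a nonzero entry of column $c_l$. Since $q\le(d-r)r^2/2$, inequality (6) bounds the probability of this by
$$\binom r2\,q\,\frac{2\theta}{d-r}\le\frac{r^4\theta}2=\frac1{16}.$$
The real success probability is at most $\frac12+\frac1{12}+\frac1{16}<\frac23$. ∎

*Proof of Lemma 5.* Run a deterministic learner on the rows $e_1,\dots,e_r$ together with $n-r$ rows of ones. Its output $w$ has positive coordinates. Suppose that an entry in a row of ones was not queried. Change that entry so that the row becomes a vector $a$ orthogonal to $w$. Since $r\ge2$, we have $a\ne0$, and $w+\eta a$ separates the new matrix for small $\eta>0$. The learner still outputs $w$, which is now wrong. So all $r(n-r)$ of these entries are queried.

For a randomized learner, let $A$ have the rows $e_j-e_1$ for $2\le j\le r$, together with $n-r+1$ copies of $e_1$. Fix one copy and one $j\ge2$. For $0<\eta<1$, let $A_\eta$ be obtained by replacing this copy with $e_1-(1-\eta)e_j$. Only one entry changes, and $(1,1+\eta,\dots,1+\eta)$ separates both matrices.

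A correct vote for $A$ has a majority of vectors with $w_j>w_1$. For all small enough $\eta$, these vectors are all wrong on the modified row. If $\pi$ is the probability that the changed entry is queried on input $A$, the success probability on $A_\eta$ is therefore at most $\pi+1/3+o(1)$ as $\eta\to0$. Hence $\pi\ge1/3$. Summing over the $(r-1)(n-r+1)$ choices of the entry finishes the proof. ∎

## 4 Further Studies

In this section we vary the problem to see what causes the quadratic term.

### 4.1 Study with voting classifiers

The quadratic term disappears if the learner may output a vote. We use the minimax argument familiar from boosting and sample compression [4, 14], and we count queries only.

**Theorem 2.** *There is a randomized learner that always outputs a correct vote and makes at most $rn+3rd$ queries in expectation. The vote consists of $\lfloor18\ln n\rfloor+1$ vectors supported on a common set of at most $r$ features. For randomized voting learners, $(r,9r)$ is achievable, and every achievable pair has $\alpha\ge(r-1)/3$ and $\beta\ge r/36$.*

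*Proof.* Maintain $I$ and $J$ as before. Consider the zero-sum game in which one player chooses a row $i$, the other chooses $u\in\mathbb R^J$, and the first wins if $A_{iJ}u\le0$. The learner knows this game, and there are only finitely many sign patterns, so the minimax theorem applies.

If the value is at least $1/3$, there is a distribution on rows under which every $u$ errs with probability at least $1/3$. The vector of Lemma 1 errs only on unexplained rows, so these have mass at least $1/3$. Read rows drawn from this distribution until one is unexplained, and then pivot. This takes at most three rows in expectation and happens at most $r$ times.

If the value is less than $1/3$, there is a distribution on vectors $u$ that errs on each row with probability less than $1/3$. Draw $N=\lfloor18\ln n\rfloor+1$ vectors from it. By Hoeffding's inequality, their vote fails on a given row with probability at most $e^{-N/18}<1/n$. So a correct vote exists, and it can be found without further queries. By Markov's inequality, at most $9r$ rows are read with probability at least $2/3$.

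The bound on $\alpha$ follows from Lemma 5. For $\beta$, take the $r$ rows $\sigma_ie_{c_i}$ with random signs and random distinct positions. No vote is correct on both $e_c$ and $-e_c$, so each entry $(i,c_i)$ must be found with probability at least $1/3$. Given the other rows, it is found within the first $s$ queries to row $i$ with probability at most $s/(d-r)$. Hence row $i$ receives more than $(d-r)/6$ queries with probability at least $1/6$. The expected total is at least $r(d-r)/36$. ∎

### 4.2 Study with sequentially arriving instances

Lemmas 3 and 4 use many instances in order to hide the future witnesses. This is unnecessary when the rows arrive one at a time. Suppose that the learner may query any row that has arrived, and must output a separator of these rows after each arrival. A randomized learner must get all its outputs right with probability at least $2/3$.

**Theorem 3.** *In this model $rn+B_rd$ queries suffice. For $n=B_r$ and $d>r$, every deterministic learner needs at least $n(d-r)$ queries, and every randomized learner needs at least $(n/2-r^{3/2})(d-r)$.*

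So a rank of about $\sqrt{2n}$ can already force a deterministic learner to buy almost all of a wide matrix.

*Proof.* For the upper bound, keep $I$ and $J$ between arrivals, read each new row on $J$, and resume Algorithm 1.

For the lower bounds, the rows arrive in groups $k=0,\dots,r-1$. Group $k$ consists of one copy of each of the $k^+$ vectors $h_i$ of a configuration of order $k$. One of these rows, say row $p$, has an additional entry $\pm1$ in a free column. Up to the sign of that column, the rows so far form a $p$-extension. By Lemma 6, appending the vectors $h'_l$ as the next group, with the same sign applied to that column, gives a configuration of order $k+1$.

The additional entry can occupy any of $k^+(d-k)$ positions. By Lemma 6(a), the output at the end of the group must match its sign. A deterministic learner can thus be forced to query all these positions, with only the last answer nonzero. Summing over $k$ gives at least $B_r(d-r)$.

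For a randomized learner, choose the positions and signs uniformly. Let $Q_k$ count the queries made during group $k$ until its entry is found, with $Q_k=\infty$ if it is missed. Given the earlier groups, $\Pr(Q_k\le s)\le s/(k^+(d-r))$. So $\sum_kQ_k$ stochastically dominates $(d-r)Z$. By (1), a learner with at most $(B_r/2-r^{3/2})(d-r)$ queries finds all the entries in time with probability at most $1/12$. At its first miss it errs with probability at least $1/2$. It therefore succeeds with probability at most $7/12$. ∎

### 4.3 Study on the margin

Let $\gamma=\max_{\|w\|=1}\min_i\langle a_i,w\rangle/\|a_i\|$. Combining pivots with the center-of-gravity method [10] shows that the quadratic term requires a margin exponentially small in $r$. We use Grünbaum's theorem [6]: a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

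**Theorem 4.** *A deterministic learner that does not know $\gamma$ finds a separator with at most $rn+r\big(1+2.2\ln(2/\gamma)\big)d$ queries.*

*Proof.* Applying Gram–Schmidt to the pivot rows, in the order found, gives a linear isometry $\phi$ from their span into $\mathbb R^r$. Each pivot extends $\phi$. We also keep a convex body $K\subset\mathbb R^r$, initially the unit ball.

In each step, let $z$ be the centroid of $K$, and solve $A_{iJ}u=\langle\phi(a_i),z\rangle$ for $i\in I$. By linearity, this equality then holds for every explained row. If $u$ separates $A_{:J}$, stop. Otherwise read a row $i$ with $A_{iJ}u\le0$. If it is unexplained, pivot. If it is explained, intersect $K$ with $\{v:\langle\phi(a_i),v\rangle\ge0\}$. Since $\langle\phi(a_i),z\rangle\le0$, this cut multiplies the volume by at most $1-1/e$.

At any time, project a unit vector of margin $\gamma$ onto the current span, and let $v^*$ be its image under $\phi$. Then $\|v^*\|\le1$, and $\langle\phi(a_i),v^*\rangle\ge\gamma\|a_i\|$ for every row used in a cut. So $K$ contains the ball of radius $\gamma/2$ around $v^*/2$. The number of cuts is therefore at most
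$$\frac{r\ln(2/\gamma)}{\ln(e/(e-1))}\le2.2\,r\ln(2/\gamma),$$
and there are at most $r$ pivots. ∎

## 5 Conclusion

We determined the least acquisition cost of a consistent linear classifier on separable data of rank $r$. The optimal deterministic bound that is linear in $n$ and $d$ is exactly $rn+(1+\binom r2)d$. Randomization asymptotically halves the second coefficient, while voting or a constant margin makes it linear in $r$.

Our results assume exact low rank and separable labels. Within this model, one regime remains open. When all instances are available at once, the quadratic lower bounds use $n=r^{O(r)}$. If $n$ is only polynomial in $r$, we have proved a quadratic lower bound for sequential arrival only, and for a fixed dataset we can place the coefficient of $d$ only between the orders $r$ and $r^2$.
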